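\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\En}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{Approximate MAP Estimation for Signed and Noncommuting\\ Pairwise Potentials via Baker's Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise graphical model assigns an energy to each configuration, and MAP estimation maximizes this energy. Wang showed that if the local energy at every vertex is nonnegative, the problem has an efficient polynomial-time approximation scheme (EPTAS) on planar, bounded-local-treewidth, $H$-minor-free and bounded-crossing-number graphs. We extend this theorem from functions to arbitrary Hermitian operators of fixed dimension, and we require only that the total energy be nonnegative on average. Degrees and coupling strengths are unrestricted. Earlier schemes for noncommuting potentials need bounded degrees or comparable strengths to achieve a relative error. Our running time is doubly exponential in $1/\epsilon$. We prove that under the Exponential Time Hypothesis a doubly exponential dependence is necessary, even on trees. For ordinary potentials we show that Wang's running time $q^{O(1/\epsilon)}$ needs only the total energy to be nonnegative.
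\end{abstract}

\section{Introduction}

\subsection{The Model}

Let $G(V,E)$ be a graph with $n$ vertices, each carrying a copy of $\mathbb{C}^q$, where $q\ge2$. A \emph{vertex potential} $\psi_i$ is a Hermitian matrix acting on the copy at $i$. An \emph{edge potential} $\psi_{ij}$ is a Hermitian matrix acting on the copies at $i$ and $j$. The \emph{energy operator} on $(\mathbb{C}^q)^{\otimes V}$ is
\[
\En=\sum_{i\in V}\psi_i+\sum_{ij\in E}\psi_{ij}.
\]
A \emph{state} is a positive semidefinite matrix $\rho$ of trace one, and its energy is $\tr(\En\rho)$. We write $\OPT$ and $\MIN$ for the largest and smallest eigenvalues of $\En$, and $\AVG=q^{-n}\tr\En$ for their mean over all eigenvalues. The task is to find a state of energy close to $\OPT$. The model includes the following problems.

\medskip\noindent\textbf{MAP Estimation}:
Diagonal potentials are functions of a configuration $\sigma\in[q]^V$, and $\OPT$ is then the MAP value of a pairwise Markov random field. Wang~\cite{Wang} splits each edge potential between its two ends, writes $\En=\sum_i f_i$, and assumes $f_i\ge0$ for every $i$. Using Baker's technique~\cite{Baker}, he obtains a $(1-\epsilon)$-approximation whose running time depends on $\epsilon$ as $q^{O(1/\epsilon)}$. The planar case also appears in~\cite{FLM}. For nonnegative potentials, Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ} approximate $\OPT$ on all the fractionally treewidth-fragile classes of Dvo\v{r}\'ak~\cite{Dvorak}. Signed potentials with $q=2$ are treated on planar graphs in~\cite{BBT}, and in the form of quadratic programs on minor-free graphs in~\cite{HKNP}.

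\medskip\noindent\textbf{Statistical Physics}:
The ground-state energy of a quantum spin system with two-body interactions is $\MIN$. Bansal, Bravyi and Terhal~\cite{BBT} approximate it with relative error $\epsilon$ for traceless qubit Hamiltonians on planar graphs of bounded degree, and on stars with comparable couplings. They ask about general planar graphs. Brand\~ao and Harrow~\cite{BH} remove the degree bound. Bergamaschi~\cite{Berg} extends their result to $H$-minor-free graphs with dependence $2^{\poly(1/\epsilon)}$. These two results have additive error of order $\epsilon|E|\max\|\psi_{ij}\|$. That is a relative error when the couplings are comparable, but otherwise it can be vacuous. For example, take a complete binary tree whose couplings at depth $d$ have norm $2^{-d}$. All energies are $O(\log n)$, while the permitted error is of order $\epsilon n$.

\medskip\noindent\textbf{Quantum MAX-CUT}:
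Here $q=2$, and $\psi_{ij}$ is a nonnegative multiple of the projector onto the antisymmetric subspace~\cite{GP}. The multiples are the edge weights.

\subsection{Main Results}

Input matrices have rational real and imaginary parts. A factor ``$\poly$'' is a polynomial in the input length that does not depend on $\epsilon$. By \emph{the four classes} we mean planar graphs, bounded-local-treewidth graphs, $H$-minor-free graphs and bounded-crossing-number graphs. As in the proofs of~\cite{Wang}, a class of bounded local treewidth is taken to be minor-closed. A bounded-crossing-number graph comes with a drawing on a fixed surface that has boundedly many crossings per edge.

We give two positive results and one negative result. The main one is the following.

\begin{Thm}\label{thm:main}
Fix $q$ and one of the four classes. Given a graph in the class, arbitrary Hermitian potentials and $0<\epsilon<1/2$, a deterministic algorithm finds in time $2^{2^{O(\epsilon^{-1}\log(1/\epsilon))}}\cdot\poly$ a state $\rho$ with
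\[
\tr(\En\rho)\ge\OPT-\epsilon\,(\OPT-\AVG).
\]
The state is a tensor product of explicit states on sets of $2^{O(\epsilon^{-1}\log(1/\epsilon))}$ vertices each. In particular, maximizing the energy admits an EPTAS whenever $\tr\En\ge0$.
\end{Thm}

If every $f_i$ is nonnegative, then $\tr\En\ge0$. For diagonal potentials, the factors of $\rho$ can be replaced one at a time by basis states without lowering the energy. Thus Theorem~\ref{thm:main} contains the EPTAS of~\cite[Theorem 1.1]{Wang}. With a different function of $\epsilon$, it holds on every efficiently fractionally treewidth-fragile class. Applying it to $\En$ or $-\En$ gives the following.

\begin{Cor}
On the four classes, weighted Quantum MAX-CUT admits an EPTAS. So does the ground-state energy of traceless two-body Hamiltonians of fixed local dimension, including the Edwards--Anderson model with arbitrary longitudinal and transverse fields.
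\end{Cor}

This answers the question of~\cite{BBT} with no restriction on degrees or couplings. To our knowledge, no such scheme was known even for trees.

For diagonal potentials we can weaken Wang's hypothesis while keeping his dependence on both $q$ and $\epsilon$.

\begin{Thm}\label{thm:diag}
On each of the four classes, for arbitrary diagonal potentials and with $q$ part of the input, one can find in time $q^{O(1/\epsilon)}\cdot\poly$ a configuration of energy at least $\OPT-\epsilon(\OPT-\MIN)$. This is a $(1-\epsilon)$-approximation whenever $\sum_if_i\ge0$ on all configurations.
\end{Thm}

For noncommuting potentials, a singly exponential bound as in Theorem~\ref{thm:diag} or in~\cite{Berg} cannot be expected.

\begin{Thm}\label{thm:hard}
There is a constant $q$ for which approximating $\OPT$ within a factor $1-(\log n)^{-20}$ is NP-hard, even on trees of maximum degree $10$ with positive semidefinite potentials. Hence, under the Exponential Time Hypothesis, no $(1-\epsilon)$-approximation for these instances runs in time $n^{2^{\epsilon^{-1/21}}}\cdot\poly$.
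\end{Thm}

\subsection{Content Organization}

Section~\ref{sec:prelim} fixes notation and a normal form for the potentials. Section~\ref{sec:baker} proves Theorems~\ref{thm:main} and~\ref{thm:diag} for any class with a Baker decomposition. Section~\ref{sec:decomp} supplies such decompositions for the four classes. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tree decomposition and treewidth}

We use three standard facts. Treewidth does not increase under taking minors. If a graph has treewidth less than $\tau$, a decomposition of such width can be found in time $2^{O(\tau^3)}n$~\cite{Bod}. Given that decomposition, ordinary pairwise MAP estimation with $Q$ labels per vertex takes $Q^{O(\tau)}n$ arithmetic operations.

\begin{Def}\label{def:baker}
A graph class has a \emph{Baker decomposition of width $\tau(\cdot)$} if there is a polynomial-time algorithm with the following property. Given $G$ in the class and an integer $k\ge2$, it returns edge sets $F_1,\dots,F_s$ such that each edge lies in at most $s/k$ of them, and each $G-F_i$ has treewidth less than $\tau(k)$.
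\end{Def}

Such a class is $d$-degenerate for $d=4\tau(2)$. Indeed, take $k=2$ and any subgraph $J$. Some $F_i$ contains at most half the edges of $J$, so $|E(J)|\le2\tau(2)|V(J)|$. A $d$-degenerate graph has a proper $(d+1)$-coloring and an orientation with out-degrees at most $d$.

\subsection{States and measurements}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm and $\id$ for the identity. The marginal of $\rho$ on a vertex set $P$ is $\rho_P$. Except in Theorem~\ref{thm:diag}, implied constants may depend on $q$.

Fix a finite set $\mathcal B$ of traceless Hermitian $q\times q$ matrices of norm at most one. We choose it closed under negation and spanning all traceless Hermitian matrices. Each $(\id+A)/q$ with $A\in\mathcal B\cup\{0\}$ is a state. The matrices $M_A=(\id+A)/|\mathcal B|$, for $A\in\mathcal B$, are positive semidefinite and sum to $\id$, so they form a measurement. They also span the Hermitian matrices. By equivalence of norms, every Hermitian $Z$ on two vertices therefore satisfies
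\begin{equation}\label{eq:tomo}
\|Z\|_1\le O(1)\sum_{A,B\in\mathcal B}\bigl|\tr\bigl(Z(M_A\otimes M_B)\bigr)\bigr|.
\end{equation}

\subsection{Normal form and weights}

Potentials are in \emph{normal form} if every $\psi_i$ is traceless and both partial traces of every $\psi_{ij}$ vanish. To reach this form, move the one-vertex components of each edge potential to its ends, and subtract multiples of $\id$. This replaces $\En$ by $\En-\AVG\cdot\id$. In normal form, a term has expectation zero whenever one of its vertices is in the state $\id/q$ and in product with the rest.

For potentials in normal form, let $w_e$ be the sum of the absolute values of the real and imaginary parts of the entries of $\psi_e$. Thus $\|\psi_e\|\le w_e=O(\|\psi_e\|)$. Define $w_i$ in the same way, and put
\[
W=\sum_{i\in V}w_i+\sum_{e\in E}w_e,\qquad \omega_v=\sum_{e\ni v}w_e .
\]
Edges of weight zero are discarded. Note that $\sum_v\omega_v\le2W$.

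\begin{Def}
Given an integer $k\ge2$, an edge $uv$ is \emph{strong} if $w_{uv}\ge k^{-3}\max(\omega_u,\omega_v)$, and \emph{weak} otherwise.
\end{Def}

\section{Baker's Technique and Proofs of the Positive Results}\label{sec:baker}

Baker's technique deletes a light set of edges and solves the remaining instance by dynamic programming. For noncommuting potentials the second step fails, because a small separator does not limit entanglement. We repair it in three steps. First we show that entanglement along weak edges contributes little energy. Then we break the strong edges into clusters of bounded size. Finally we optimize over products of cluster states by ordinary dynamic programming.

Each step loses $O(W/k)$. The following lemma turns this into a relative error. Its planar qubit case is due to~\cite{BBT}.

\begin{Lem}\label{lem:weight}
If $G$ is $d$-degenerate and the potentials are in normal form, then $W\le C\cdot\OPT$, where $C$ depends only on $q$ and $d$.
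\end{Lem}

\begin{proof}
Consider states $\bigotimes_v(\id+A_v)/q$ with $A_v\in\mathcal B\cup\{0\}$. Such a state has energy $\Lambda+Q$, where
\[
\Lambda=\sum_i q^{-1}\tr(\psi_iA_i),\qquad Q=\sum_{ij}q^{-2}\tr\bigl(\psi_{ij}(A_i\otimes A_j)\bigr).
\]
Negating all $A_v$ changes the sign of $\Lambda$ and preserves $Q$, so $Q\le\OPT$. By equivalence of norms there is a $c>0$ such that each summand, maximized on its own over $\mathcal B$, is at least $c$ times the weight of its potential.

Fix a proper $(d+1)$-coloring. Optimize $A_i$ on one color class $X$ and set $A_v=0$ elsewhere. This gives $c\sum_{i\in X}w_i\le\OPT$, so the vertex weights sum to $O(\OPT)$.

Next take two distinct color classes $X,Y$, and set $A_v=0$ outside $X\cup Y$. Choose the $A_x$ for $x\in X$ independently and uniformly from $\mathcal B$. For each $y\in Y$ with a neighbor in $X$, let $xy$ be a heaviest edge from $y$ to $X$. Choose $A_y$, as a function of $A_x$ alone, to maximize the summand of $xy$. That summand is always nonnegative, and it is at least $cw_{xy}$ with probability at least $1/|\mathcal B|$. Every other edge summand at $y$ has mean zero. Hence
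\[
\frac{c}{|\mathcal B|}\sum_{y\in Y}\max_{x\in X}w_{xy}\le\Ex\, Q\le\OPT,
\]
where non-edges have weight zero. Summing over $X$ and $Y$ gives $\sum_y\max_xw_{xy}=O(\OPT)$. An orientation with out-degrees at most $d$ shows that $\sum_ew_e\le d\sum_y\max_xw_{xy}$.
\end{proof}

The next lemma holds on every graph. Measuring a few vertices in order to decorrelate the rest is the method of Brand\~ao and Harrow~\cite{BH}. The entropy identity is a form of the pinning lemma~\cite{Mont,RT}. The point here is that independent sampling gives a separate bound at each vertex, so a single measurement serves all scales of weight.

\begin{Lem}\label{lem:product}
Let the potentials be in normal form and let $\mathcal P$ be a partition of $V$. Let $w_{\mathcal P}$ be the weight of the strong edges that join different parts. Then some state $\bigotimes_{P\in\mathcal P}\sigma_P$ has energy at least $\OPT-2w_{\mathcal P}-O(W/k)$.
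\end{Lem}

\begin{proof}
Let $\rho$ be an optimal state. Let $(X_v)_{v\in V}$ be the outcomes of applying the measurement $\{M_A\}$ at every vertex of $\rho$. Choose $t$ uniformly in $[0,1/k]$, and let $S$ contain each vertex independently with probability $t$. With $\mathsf H$ and $\mathsf I$ denoting Shannon entropy and mutual information in nats, put
\[
I_{uv}=\Ex_{t,S}\,\mathsf I\bigl(X_u;X_v\mid X_{S\setminus\{u,v\}}\bigr).
\]
Fix $u$, and let $h(t)$ be the expectation of $\mathsf H(X_u\mid X_{S\setminus\{u\}})$ for a given $t$. Differentiating in each sampling probability gives
\[
-h'(t)=\sum_{v\ne u}\Ex_S\,\mathsf I\bigl(X_u;X_v\mid X_{S\setminus\{u,v\}}\bigr).
\]
Since $0\le h\le\ln|\mathcal B|$, integration yields
\begin{equation}\label{eq:pin}
\sum_{v\ne u}I_{uv}\le k\ln|\mathcal B|\qquad\text{for every }u.
\end{equation}

Now measure only the vertices of $S$. Let $\rho'$ be the state of $V\setminus S$ conditioned on the outcome, tensored with $\id/q$ at each vertex of $S$. A term disjoint from $S$ keeps its expectation on average over the outcome. A term meeting $S$ has expectation zero, and each term meets $S$ with probability at most $1/k$. Therefore $\Ex\tr(\En\rho')\ge\OPT-W/k$.

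Replace $\rho'$ by $\bigotimes_P\rho'_P$. This affects only edges $uv$ between different parts. The energy of such an edge changes by at most $w_{uv}\Delta_{uv}$, where $\Delta_{uv}=\|\rho'_{uv}-\rho'_u\otimes\rho'_v\|_1\le2$. The strong edges thus lose at most $2w_{\mathcal P}$.

If $u$ or $v$ lies in $S$, then $\Delta_{uv}=0$. Otherwise, measuring $\rho'_{uv}$ produces the conditional law of $(X_u,X_v)$ given the observed $X_S$. By \eqref{eq:tomo} and the inequalities of Pinsker and Jensen, $\Ex\,\Delta_{uv}=O(\sqrt{I_{uv}})$.

Assign each weak edge $uv$ to an end $u$ with $w_{uv}<k^{-3}\omega_u$. The edges assigned to $u$ satisfy $\sum_vw_{uv}^2\le k^{-3}\omega_u^2$. By Cauchy--Schwarz and \eqref{eq:pin}, their expected loss is at most
\[
O(1)\Bigl(\sum_v w_{uv}^2\Bigr)^{1/2}\Bigl(\sum_vI_{uv}\Bigr)^{1/2}=O(\omega_u/k).
\]
The sum over $u$ is $O(W/k)$. Some choice of $S$ and of the outcome does at least as well as the average.
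\end{proof}

To find the partition we apply Baker's shifting a second time, with levels defined by weight rather than by distance. Related bounds for graphs of bounded degree appear in~\cite{DS}.

\begin{Lem}\label{lem:cluster}
Given a tree decomposition of $G$ of width less than $\tau$, one can find in polynomial time a partition $\mathcal P$ of $V$ into connected sets of size at most $m=\tau k^{3k+1}$, with $w_{\mathcal P}\le3W/k$.
\end{Lem}

\begin{proof}
Isolated vertices become singleton parts. Give every other vertex $v$ the level $\lfloor\log_{k^3}\omega_v\rfloor$. A strong edge $uv$ has $\omega_v\ge w_{uv}\ge k^{-3}\omega_u$, and symmetrically. So the levels of its ends differ by at most one. For a residue $r$ modulo $k$, delete the strong edges between levels $\ell$ and $\ell+1$ for all $\ell\equiv r$. For the best $r$ they weigh at most $W/k$.

Let $C$ be a component of the graph formed by the remaining strong edges. It lies in $k$ consecutive levels, so $\omega$ varies on $C$ by a factor of at most $k^{3k}$. Restrict the decomposition to $C$ and root it. While more than $m$ vertices of $C$ remain, take a lowest node whose subtree contains more than $m$ remaining vertices. Add its bag to a set $Z$ and discard all vertices of that subtree. At the end $|Z|\le\tau|C|/m$, and every component of $C-Z$ has at most $m$ vertices. Moreover
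\[
\sum_{v\in Z}\omega_v\le\frac{\tau k^{3k}}{m}\sum_{v\in C}\omega_v=\frac1k\sum_{v\in C}\omega_v .
\]
Take as parts the components of $C-Z$ and the singletons of $Z$. Over all $C$, this cuts further strong edges of weight at most $2W/k$.
\end{proof}

\begin{Lem}\label{lem:dp}
Let the potentials be in normal form. Suppose we are given a tree decomposition of width less than $\tau$ and a partition $\mathcal P$ into connected sets of size at most $m$. In time $k^{O(m\tau)}\cdot\poly$ one can find a product state over $\mathcal P$ whose energy is within $O(W/k)$ of the best such state.
\end{Lem}

\begin{proof}
Let $\mathcal N$ be a set of $k^{O(1)}$ rational one-vertex states that is $1/k$-dense in trace norm. A \emph{label} of a part $P$ is a tuple $\nu_P\in\mathcal N^P$. Let $\En_P$ be the sum of the potentials inside $P$, and define
\[
g_P(\nu_P)=\max_{\sigma}\Bigl[\tr(\En_P\sigma)-\sum_{v\in P}\omega_v\|\sigma_v-\nu_v\|_1\Bigr],
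\]
where $\sigma$ ranges over the states of $P$. This maximizes a concave Lipschitz function over density matrices of order at most $q^m$. The ellipsoid method~\cite{GLS} finds the value and a feasible state, both with error at most $W/(kn)$, in time $q^{O(m)}\cdot\poly$. These errors total $O(W/k)$, and we ignore them below.

Consider the ordinary MAP objective
\[
\Phi(\nu)=\sum_Pg_P(\nu_P)+\sum_{uv\text{ between parts}}\tr\bigl(\psi_{uv}(\nu_u\otimes\nu_v)\bigr).
\]
Its graph arises from $G$ by contracting connected sets, so it inherits a decomposition of width less than $\tau$. Each part has $k^{O(m)}$ labels. Hence $\Phi$ can be maximized within the stated time.

For all one-vertex states we have
\begin{equation}\label{eq:lip}
\bigl|\tr\bigl(\psi_{uv}(\sigma_u\otimes\sigma_v-\nu_u\otimes\nu_v)\bigr)\bigr|\le w_{uv}\bigl(\|\sigma_u-\nu_u\|_1+\|\sigma_v-\nu_v\|_1\bigr).
\end{equation}
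So the product of the states attaining the $g_P(\nu_P)$ has energy at least $\Phi(\nu)$. Conversely, take any product state over $\mathcal P$ and choose each $\nu_v$ within $1/k$ of its marginal at $v$. By \eqref{eq:lip}, $\Phi(\nu)$ is at least the energy of that state minus $2\sum_v\omega_v/k\le4W/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pass to normal form, so that $\AVG=0$. If $W=0$, every state is optimal. Otherwise compute a Baker decomposition with parameter $k$, and delete its lightest set $F_i$ together with the potentials on it. This changes the energy of every state by at most $W/k$.

Apply Lemmas~\ref{lem:cluster} and~\ref{lem:dp} to the remaining instance, with $\omega$ and strong edges defined in that instance. By Lemma~\ref{lem:product}, the state found has energy at least $\OPT-O(W/k)$. By Lemma~\ref{lem:weight}, some $k=O(1/\epsilon)$ makes the loss at most $\epsilon\,\OPT$.

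Section~\ref{sec:decomp} gives $\tau(k)=O(k)$ for the four classes. Hence $m=2^{O(k\log k)}$, and the running time is $2^{2^{O(k\log k)}}\cdot\poly$.
\end{proof}

Suppose the nonzero weights $w_e$ lie within a factor $\kappa$ of each other. Then $\omega$ varies by a factor of at most $\kappa k^3$ over the ends of strong edges. In that case $m=\lceil\tau\kappa k^4\rceil$ suffices in Lemma~\ref{lem:cluster}, and the running time becomes $2^{\poly(\kappa/\epsilon)}\cdot\poly$. The second exponential therefore comes only from the spread of the weights.

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Here implied constants do not depend on $q$. Put $R=\OPT-\MIN$. By moving one-variable terms to the vertices, assume that $\psi_e(a,1)=\psi_e(1,b)=0$ for all $e,a,b$. We first claim that every configuration $\sigma$ satisfies
\begin{equation}\label{eq:abs}
\sum_e|\psi_e(\sigma)|=O(R).
\end{equation}
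To see this, introduce a Boolean variable $z_i$ that selects the value $1$ or $\sigma_i$ at $i$, according as $z_i=0$ or $z_i=1$. The potential of $ij$ becomes $\psi_{ij}(\sigma)z_iz_j$, whose normal form has norm $|\psi_{ij}(\sigma)|/4$. The optimum of this Boolean instance exceeds its average by at most $R$. Lemma~\ref{lem:weight} with $q=2$ now gives \eqref{eq:abs}.

Fix a proper $(d+1)$-coloring and an orientation with out-degrees at most $d$. Write the value at the head of an edge as its first argument, and set
\[
\phi_e(a,b)=\psi_e(a,b)-\min_{b'}\psi_e(a,b')\ge0.
\]
Add the subtracted minimum to the vertex potential at the head, so that the energy is unchanged.

Let $\sigma^*$ be optimal. For an edge $e$ with head $x$, let $b_e$ attain the minimum for $a=\sigma^*_x$. Split the edges into $d(d+1)$ groups, according to the color of the tail and the index of the edge among those leaving the tail. Within a group, the tails are distinct and none of them is a head. We may therefore change all these tails to their values $b_e$ at once and apply \eqref{eq:abs}. Doing so for each group, and also applying \eqref{eq:abs} to $\sigma^*$, gives $\sum_e\phi_e(\sigma^*)=O(R)$.

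For each set $F_i$ of the Baker decomposition, omit the $\phi_e$ with $e\in F_i$ and solve the rest exactly. A decomposition of width $O(k)$ can be found in time $2^{O(k)}n$~\cite{BDDFLP}. Restoring the omitted terms cannot lower the energy. So the $i$th solution has energy at least $\OPT-\sum_{e\in F_i}\phi_e(\sigma^*)$. By averaging, the best solution loses $O(R/k)$, and $k=O(1/\epsilon)$ suffices.
\end{proof}

\section{Graph Decompositions}\label{sec:decomp}

The decompositions in this section are known. We record them in the form of Definition~\ref{def:baker}.

\subsection{Planar, Bounded-local-treewidth and $H$-minor-free Graphs}

\begin{Thm}[\cite{DHK}]\label{thm:dhk}
For each graph $H$ there is a constant $c_H$ with the following property. Given an $H$-minor-free graph and $k\ge2$, one can partition its edges in polynomial time into $k$ sets, such that deleting any one set leaves treewidth at most $c_Hk$.
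\end{Thm}

This is a Baker decomposition of width $O(k)$. Planar graphs exclude $K_5$, and a minor-closed class of bounded local treewidth excludes some complete graph. So the theorem covers the first three classes.

\subsection{Bounded-crossing-number Graphs}

We planarize as in~\cite{GB}. Suppose each edge has at most $\varphi$ crossings. Placing a vertex at each crossing gives a graph $G^\times$ embedded on a fixed surface, and so $G^\times$ excludes a fixed minor. Partition its edges into $s=k(\varphi+1)$ sets by Theorem~\ref{thm:dhk}. Let $F_i$ consist of the edges of $G$ that have a piece in the $i$th set. Each edge lies in at most $\varphi+1=s/k$ of the $F_i$.

Orient $G$ arbitrarily. Take a decomposition of width $O(k)$ of $G^\times$ minus the $i$th set. In every bag, replace each crossing by the tails of the at most two edges of $G-F_i$ through it. The bags containing a vertex $v$ still form a subtree, because $v$ and the crossings on its surviving outgoing edges form a connected set. The last piece of each surviving edge gives a bag containing both its ends. Thus $G-F_i$ has treewidth $O(k)$.

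\subsection{Fractionally Treewidth-fragile Graphs}

In an efficiently fractionally treewidth-fragile class, one can compute in polynomial time a list of vertex sets with two properties. Each vertex lies in at most a $1/(2k)$ fraction of the sets, and deleting any one set leaves treewidth bounded in terms of $k$. The edges incident with these sets form a Baker decomposition. The proof of Theorem~\ref{thm:main} therefore gives an EPTAS for every such class.

\section{Inapproximability on Trees}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. We reduce from the following form of the PCP theorem.

\begin{Thm}[\cite{Feige}]
There is a $\gamma>0$ such that it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses. This holds even if each clause has three distinct variables and each variable occurs five times.
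\end{Thm}

The idea is to route every clause--variable incidence through the middle of a tree. Each incidence transmits one sign as an amplitude, and a register of logarithmic length holds all these amplitudes at once, as in quantum fingerprinting~\cite{BCWW}. The transmission uses history states~\cite{KSV} with a shuttling head, as in the one-dimensional construction of~\cite{AGIK}. Unlike those constructions, ours runs many short histories at the same time and at low density.

\subsection{The tree}

Call each incidence a \emph{wire}, and let $N$ be the number of wires. Let $D\ge2$ be least with $9^{D-1}\ge N$, and put $b=2D+1$. Give the clauses distinct names in $[9]^{D-1}$, and likewise the variables. Each wire receives a word $u[0],\dots,u[2D]$ over $[9]$, namely
\[
(\text{place in the clause},\ \text{clause name},\ 1,\ \text{variable name},\ \text{number of the occurrence}).
\]
Either half of the word determines the wire.

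For each wire take a path with positions $0,\dots,M$, where $M=b(b+1)-1$. Its \emph{letter} at position $p$ is $u[p\bmod b]$. For $0\le t\le2D$, \emph{segment} $t$ consists of positions $t(b+1),\dots,t(b+1)+b$. Both ends of segment $t$ have the letter $u[t]$.

Identify segment $t$ of two wires whenever their words agree at all indices between $t$ and $D$, inclusive. The result is a tree of maximum degree at most $10$, whose vertices we call \emph{sites}. Segments $0$ and $2D$ are private to a wire. Segment $1$ corresponds to a clause, and segment $2D-1$ to a variable. The construction has the following property.

\begin{itemize}
\item[$(*)$] If two wires share the site at position $p$ and have the same letter at an adjacent position $p'$, then they share the site at $p'$.
\end{itemize}

The sites of segment $t$ have \emph{height} $h=\min(t,2D-t)$. At most $9^h$ wires pass through each of them, and there are at most $9^{D-h}$ copies of segment $t$. Consequently
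\begin{equation}\label{eq:height}
\sum_{\text{sites }v}9^{h(v)}=O(ND^2).
\end{equation}
In particular $N\le n=O(ND^2)$ and $D=\Theta(\log n)$. Only $O(b)$ sites lie within distance $b$ of a given site.

\subsection{Trains and rules}

A \emph{train} occupies an interval of positions on a wire. Its least position is the \emph{rear} and its greatest is the \emph{front}. A nonempty train has one \emph{head}, whose mode is $\mathsf W$, $\mathsf L$, $\mathsf X$ or $\mathsf R_a$ with $a\in[9]$. Each occupied site holds a \emph{symbol}. The symbol records the letter, whether the site is the rear, whether it is the front, and the mode of the head if the head is there.

Each wire has a trajectory $c_0,\dots,c_L$ that begins and ends with the empty train. It is defined as follows.

\begin{enumerate}
\item Occupy positions $0,\dots,b-1$, one per step, with the head on the front in mode $\mathsf W$. In one further step change the mode to $\mathsf L$.
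\item Move the head to the rear in mode $\mathsf L$, one position per step. If the rear is at $M-b+1$, go to 3. Otherwise \emph{pick up}: in one step, vacate the rear site and put the head on the new rear in mode $\mathsf R_a$, where $a$ is the vacated letter. Move the head to the front, one position per step. Then \emph{drop}: in one step, occupy the next position and put the head there in mode $\mathsf L$. By periodicity, the letter of that position is $a$. Repeat 2.
\item Change the mode to $\mathsf X$. Vacate the positions one per step from the rear, keeping the head on the rear.
\end{enumerate}

We have $L=O(Mb)=O(D^3)$. From now on, ``train'' means one that occurs in a trajectory, regarded as an assignment of symbols to sites. A nonempty train determines its wire and its time. Indeed, it either lies in a private segment or stores a full period of the word, and its interval and head determine the time.

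Every step $c\to c'$ changes one site or two adjacent sites, called its \emph{support}. Write $c=\pi\cup\zeta$ and $c'=\pi'\cup\zeta$. Here $\pi$ and $\pi'$ list the occupied sites of the support with their symbols, and $\zeta$ is the unchanged \emph{context}. The pair $r=(\pi,\pi')$ is the \emph{rule} of the step. Each nonempty pattern $\pi$ or $\pi'$ contains the head. A rule with an empty pattern is used by exactly one step, the first or last step of one wire.

\begin{Lem}\label{lem:det}
Let $(\pi,\pi')$ be a rule and $c$ a train. If $\emptyset\ne\pi\subseteq c$, then the step leaving $c$ uses this rule. If $\emptyset\ne\pi'\subseteq c$, then the step entering $c$ uses this rule.
\end{Lem}

\begin{proof}
The position and symbol of the head's site determine the kind of both steps. In mode $\mathsf R_a$, the next step is a drop at the front and a move elsewhere. The previous step is a pick-up at the rear and a move elsewhere. In mode $\mathsf L$, the next step is a move except at the rear, and the previous step is a move except at the front. At these two ends the position distinguishes a change of mode from a pick-up or a drop. In modes $\mathsf W$ and $\mathsf X$ the position alone decides.

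A train has at most one site at each position. So the given pattern is exactly the part of $c$ involved in the step. It determines the other pattern, unless performing or undoing the step occupies a new site. If this happens in phase 1 or 3, the site and its letter are determined because the segment is private. If it happens in a drop or in undoing a pick-up, the letter is the one carried by the head, and $(*)$ determines the site.
\end{proof}

\subsection{The potentials}

Each site has a basis vector $|0\rangle$ for ``unoccupied'' and one for each symbol. We tensor this space with a register of dimension $7$, so $q$ is an absolute constant. At the first site of a clause's segment, the register selects one of the seven assignments that satisfy the clause. At the last site of a variable's segment, it selects a truth value through a fixed surjection. The other registers are unused. Truth values are written as $\pm1$.

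Each rule $r$ has a sign $\xi_r$, which is a diagonal operator on a register in its support.
\begin{itemize}
\item For the drop that enters segment $1$, it is the value that the clause register gives to the wire's variable.
\item For the drop that enters segment $2D$, it is the value in the variable register.
\item For all other rules, $\xi_r=1$.
\end{itemize}
The two special drops involve private sites, so $\xi_r$ is well defined. For fixed register values, the product of the signs along a trajectory is $1$ if the two registers agree on that wire, and $-1$ otherwise.

For a pattern, context or train $\pi$, let
\[
a_\pi=\prod_{v\text{ occupied in }\pi}|0\rangle\langle\pi(v)|_v ,
\]
acting as the identity on all other sites. Put $\delta=D^{-6}$. Let $g(\emptyset)=1$, and let $g(\pi)=\delta3^{-h}$ for a pattern or train whose head is at height $h$. Define
\[
B_r=\frac{a_\pi}{g(\pi)}-\xi_r\frac{a_{\pi'}}{g(\pi')},\qquad K=\sum_rB_r^\dagger B_r .
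\]
Each rule appears once in this sum, however many steps use it. The operator $K$ is block diagonal with respect to the registers.

Assign each rule to a tree edge containing its support. An edge at height $h$ receives $O(1)$ rules, each with $\|B_r\|^2=O(9^h/\delta^2)$. Choose an integer $\beta_e=O(9^h/\delta^2)$ for which
\[
\psi_e=\beta_e\id-\sum_{r\text{ assigned to }e}B_r^\dagger B_r
\]
is positive semidefinite. Let the vertex potentials vanish. With $W_0=\sum_e\beta_e$, equation \eqref{eq:height} gives
\begin{equation}\label{eq:W0}
\OPT=W_0-\lambda_{\min}(K),\qquad W_0=O(ND^{14}).
\end{equation}
The construction takes polynomial time.

\begin{Lem}\label{lem:sound}
If every assignment violates at least a $\gamma$ fraction of the clauses, then $\lambda_{\min}(K)=\Omega(N/D^5)$.
\end{Lem}

\begin{proof}
Fix the register values and a unit vector $\phi$ in the corresponding block. The registers disagree on at least $\gamma N/3$ wires. On such a wire, let $s_i$ be the product of the signs of the first $i$ steps, and put $\phi_i=s_ia_{c_i}\phi/g(c_i)$. Then $\phi_0=\phi$ and $\phi_L=-\phi$. If step $i$ has rule $r$ and context $\zeta$, then $\phi_{i-1}-\phi_i=s_{i-1}a_\zeta B_r\phi$. By Cauchy--Schwarz,
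\[
\sum_{\text{steps of the wire}}\|a_\zeta B_r\phi\|^2\ge4/L .
\]

Now fix a rule $r$. The steps that use it have distinct contexts. The sites of such a context, together with the support, form a path of at most $b$ sites. So there are $O(b^2)$ possible sets of sites. Distinct contexts on the same set give mutually orthogonal projectors $a_\zeta^\dagger a_\zeta$. Hence
\[
\sum_{\text{steps using }r}\|a_\zeta B_r\phi\|^2=O(b^2)\,\|B_r\phi\|^2 .
\]
Summing over $r$ gives $\langle\phi,K\phi\rangle=\Omega(N/(Lb^2))=\Omega(N/D^5)$.
\end{proof}

\begin{Lem}\label{lem:complete}
If the formula is satisfiable, then $\lambda_{\min}(K)=O(N/D^6)$.
\end{Lem}

\begin{proof}
Set the registers according to a satisfying assignment. For a train $c$, let $s(c)$ be the product of the signs that precede it in its trajectory. Every full trajectory has product $1$, so $s(\emptyset)=1$ is consistent at both ends. Put $z(c)=s(c)g(c)$.

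Call a set $\Gamma$ of nonempty trains \emph{admissible} if the trains are pairwise disjoint and nonadjacent. It defines a basis vector $|\Gamma\rangle$. This vector determines $\Gamma$, because the trains are the components of the occupied set. Let
\[
z(\Gamma)=\prod_{c\in\Gamma}z(c),\qquad\phi=\sum_{\Gamma\text{ admissible}}z(\Gamma)|\Gamma\rangle\ne0 .
\]
Write $\Gamma\sim c$ if $\Gamma$ is admissible and none of its trains meets or is adjacent to $c$. Write $|\Gamma,\zeta\rangle$ for the basis vector obtained by adding the symbols of $\zeta$ to $|\Gamma\rangle$.

Fix a rule $r=(\pi,\pi')$ used by $n_r$ steps. The sites of a nonempty pattern are connected, so an occurrence of it in $|\Gamma\rangle$ lies within a single train. By Lemma~\ref{lem:det} and the identity $\xi_rs(c')=s(c)$,
\[
\frac{a_\pi\phi}{g(\pi)}=\sum_{c\to c'}s(c)\sum_{\Gamma\sim c}z(\Gamma)|\Gamma,\zeta\rangle,\qquad
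\xi_r\frac{a_{\pi'}\phi}{g(\pi')}=\sum_{c\to c'}s(c)\sum_{\Gamma\sim c'}z(\Gamma)|\Gamma,\zeta\rangle .
\]
The outer sums run over the steps using $r$, and $\zeta$ is the context of the step. The formulas also hold for an empty pattern, since then there is a single step and $\zeta=\emptyset$. Within each double sum the basis vectors are distinct, because restoring the pattern recovers both $\Gamma$ and the step.

Call a train \emph{near} if it meets or is adjacent to the support of $r$. If $\Gamma$ has no near train, then $\Gamma\sim c$ and $\Gamma\sim c'$ are equivalent, and the corresponding terms cancel in $B_r\phi$. Therefore
\[
\|B_r\phi\|^2\le4n_r\sum_{\Gamma\text{ has a near train}}z(\Gamma)^2\le4n_r\|\phi\|^2\sum_{c\text{ near}}g(c)^2 .
\]
The second inequality holds because removing a train preserves admissibility.

Let $h$ be the height of a site in the support. There are $O(9^hL)$ near trains, and the head of each is at height $h\pm O(1)$. So the last sum is $O(L\delta^2)$. Since $\sum_rn_r=NL$,
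\[
\frac{\langle\phi,K\phi\rangle}{\|\phi\|^2}=O(NL^2\delta^2)=O(N/D^6).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\epsilon=(\log n)^{-20}$. By \eqref{eq:W0}, a $(1-\epsilon)$-approximation of $\OPT$ determines $\lambda_{\min}(K)$ to within $\epsilon W_0=O(N/D^6)$. For large $N$ this separates the cases of Lemmas~\ref{lem:sound} and~\ref{lem:complete}.

For this $\epsilon$, the running time excluded by the theorem is $2^{n^{o(1)}}$. All the reductions are polynomial, so such an algorithm would decide 3SAT in subexponential time.
\end{proof}

\section{Conclusion}

On all the graph classes considered by Wang, energy maximization admits an EPTAS for arbitrary Hermitian pairwise potentials of fixed dimension, provided the average energy is nonnegative. Under the Exponential Time Hypothesis, and for a sufficiently large constant $q$, the best possible dependence on the error is $2^{2^{(1/\epsilon)^{\Theta(1)}}}$. We have not determined the exponent of $1/\epsilon$, and we do not know whether the lower bound already holds for $q=2$.

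\end{document}
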